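# The homotopy types of the solutions set for vector equilibrium problems under nonconvex improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous concave–convex set-valued vector equilibrium problems on compact convex sets, with values in $\mathbb R^m$, $m\ge2$, under a closed improvement set $E$ contained in the ordering cone. If $E$ is a union of $k$ closed convex improvement sets, then the set of efficient solutions is homotopy equivalent to an open subset of $\mathbb R^{k(m-1)}$. For each $k\ge2$ there is such an $E$ under which every nonempty open subset occurs in this way. If $E$ is finitely generated and nonconvex, the largest degree in which homology can occur is $\kappa(m-1)-1$, where $\kappa$ is a Helly number of $E$. If $E$ is the nonnegative orthant minus the open unit $\ell_p$ ball, $1<p<\infty$, then two criteria give exactly the homotopy types of nonempty planar open sets, while three criteria give every nonempty finite complex.

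**MSC:** 90C29; 49J40; 55P15; 52A35

**Keywords:** Vector equilibrium problems; Improvement sets; Scalarization; Homotopy type; Helly number

## 1 Introduction

Improvement sets were introduced by Chicco et al. [1] and developed by Gutiérrez et al. [2] as a common language for exact and approximate efficiency. Chen et al. [3] used them to formulate a unified vector equilibrium problem. An improvement set need not be convex. For example, the approximate efficiency of Tanaka [4] disregards improvements of small norm, and so it corresponds to a cone with a ball removed.

Most work on the topology of solution sets gives sufficient conditions for connectedness. Gong [5] obtained such conditions by linear scalarization, Han and Huang [6] treated approximate solutions, and Peng et al. [7] treated addition-invariant sets. Chen and Han [8] proved contractibility in set and vector optimization under a strict generalized convexity assumption. In the other direction, Hieu [9] constructed monotone affine vector variational inequalities on unbounded sets whose solution sets have many components.

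Liang, Wan and Zhang [10] proved connectedness results for the weakly, Henig and Benson efficient solutions of a set-valued problem under an improvement set $E$. Besides concavity, they assume near $E$-subconvexlikeness and the existence of a point $x$ with $F(x,A)\subset E$. They left the efficient solutions open. Each of these two assumptions hides the nonconvexity of $E$ (Remark 4.7). It is therefore natural to ask what remains true for a concave–convex problem without them.

We answer this with matching bounds for several classes of closed improvement sets in $\mathbb R^m$ that lie in the ordering cone. Section 3 gives the upper bounds, using one scalarizing functional for each convex piece of $E$. The main construction, Theorem 4.2, realizes an arbitrary nonempty open set of the appropriate dimension, up to homotopy, by a skew-symmetric biaffine problem. Theorems 4.4 and 4.6 apply it to finitely generated sets and to Tanaka's sets. To our knowledge, the possible homotopy types had not been determined for any nonconvex improvement set contained in the ordering cone.

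## 2 Preliminaries

Let $Y=\mathbb R^m$, $m\ge2$, with Euclidean norm $|\cdot|$. Let $C\subset Y$ be a pointed closed convex cone, and fix $c_0\in\operatorname{int}C$ and a base $B$ of $C$. We write $C^*$ for the positive polar cone and $C^\#=\operatorname{int}C^*$ for the strictly positive functionals. The set
$$\Delta=\{\varphi\in C^\#\mid \varphi(c_0)=1\}$$
is convex and homeomorphic to $\mathbb R^{m-1}$.

A nonempty set $E$ is an *improvement set* if $0\notin E$ and $E+C=E$. **Unless stated otherwise, improvement sets are closed and contained in $C$.** The function $\sigma_E(\varphi)=\inf\varphi(E)$ is then positive, concave and continuous on $\Delta$.

The symbol $\simeq$ denotes homotopy equivalence, $H_j$ integral singular homology, and $\check H^j$ rational Čech cohomology. Contractible spaces are nonempty.

**Definition 2.1** Let $A$ be a nonempty compact convex subset of a normed space. Let $F:A\times A\rightrightarrows Y$ be Hausdorff continuous with nonempty compact values. The problem $(A,F)$ is *admissible* if $0\in F(x,x)\subset C$ and
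$$F(tx+(1-t)x',y)\subset tF(x,y)+(1-t)F(x',y)+C,$$
$$tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C$$
for all $x,x',y,y'\in A$ and $t\in[0,1]$. It is *skew-symmetric biaffine* if $A$ is finite dimensional, $F$ is single-valued and affine in each variable, and $F(x,y)=-F(y,x)$. Such a problem is admissible.

**Definition 2.2** ([10]) The sets of efficient, weakly efficient and Benson proper efficient solutions are
$$\operatorname{Eff}(F,A;E)=\{x\in A\mid F(x,A)\cap(-E)=\emptyset\},$$
$$\operatorname{We}(F,A;E)=\{x\in A\mid F(x,A)\cap(-\operatorname{int}E)=\emptyset\},$$
$$\operatorname{Be}(F,A;E)=\{x\in A\mid \operatorname{cl}\operatorname{cone}(F(x,A)+E)\cap(-C)=\{0\}\}.$$
A point belongs to the Henig set $\operatorname{He}(F,A,B;E)$ if the last condition holds with $\operatorname{cone}(B+U)$ in place of $C$, for all sufficiently small balls $U$ centered at $0$. We omit arguments that are clear from the context.

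Let $\mathcal H(E)$ be the class of homotopy types of $\operatorname{Eff}(F,A;E)$ over all admissible problems. Let $\mathcal O_d$ be the class of homotopy types of nonempty open subsets of $\mathbb R^d$. For $d\ge1$, these have $H_j=0$ for all $j\ge d$ [11, Proposition 3.29].

**Lemma 2.3** *Let $(A,F)$ be admissible.*

(i) *For each $\varphi\in\Delta$ there is $x\in A$ with $\varphi\ge0$ on $F(x,A)$.*

(ii) *$\operatorname{Eff}$ is nonempty and open in $A$, and $\operatorname{Eff}\subset\operatorname{He}\subset\operatorname{Be}\subset\operatorname{We}$.*

(iii) *$\check H^j(\operatorname{We}(F,A;E))=\varinjlim_n H^j(\operatorname{Eff}(F,A;E+c_0/n);\mathbb Q)$.*

*Proof* (i) The function $f(x,y)=\min\varphi(F(x,y))$ is continuous, convex in $y$, and zero on the diagonal. By Ky Fan's inequality [12], some $x$ satisfies $f(x,\cdot)\ge0$.

(ii) The point in (i) is efficient because $\sigma_E(\varphi)>0$. Openness follows from continuity, compactness and the closedness of $E$. The last two inclusions are [10, Lemma 2.20].

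Let $x$ be efficient. The closed set $S=F(x,A)+E$ misses $-C$. Consider a nonzero limit of points $\lambda_nz_n$ with $\lambda_n\ge0$ and $z_n\in S$. The $\lambda_n$ are bounded. The limit is a positive multiple of a point of $S$ unless $\lambda_n\to0$, in which case it lies in $C$. Thus $\operatorname{cl}\operatorname{cone}S$ meets $-C$ only at $0$. Since $B$ is bounded away from $0$, this closed cone has positive distance from $-B$. Hence $x\in\operatorname{He}$.

(iii) Put $U_n=\operatorname{Eff}(F,A;E+c_0/n)$. Since $\operatorname{int}E=\bigcup_n(E+c_0/n)$, we have $\operatorname{We}=\bigcap_nU_n$. The closed set $\operatorname{We}(F,A;E+c_0/(n+1))$ lies between $U_{n+1}$ and $U_n$. So the $U_n$ form a neighborhood basis of $\operatorname{We}$ in the compact set $A$. They are locally contractible, and the claim follows from the tautness of closed sets [13, Sects. 6.6 and 6.9]. □

The next lemma is a convex form of Dowker's theorem on relations [14].

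**Lemma 2.4** *Let $X_1,X_2$ be subsets of normed spaces. Let $\mathcal R\subset X_1\times X_2$ be relatively open, with convex sections in both directions. Then the two projections of $\mathcal R$ are homotopy equivalent.*

*Proof* The first projection is covered by the relatively open sets $\{x\mid(x,y)\in\mathcal R\}$, $y\in X_2$. Averaging the points $y$ by a subordinate partition of unity gives a continuous map $f$ with $(x,f(x))\in\mathcal R$. The straight-line homotopy retracts $\mathcal R$ onto the graph of $f$. The same argument applies to the second projection. □

**Lemma 2.5** ([15, Sect. 4.2]) *Let a metrizable space be the union of open sets $U$ and $V$. If $U$ and $U\cap V$ are contractible, then the space is homotopy equivalent to $V$.*

We call $E$ *finitely generated* if $E=G+C$ with $G$ finite. We always take $G$ minimal, so that $g-g'\notin C$ for distinct $g,g'\in G$.

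**Definition 2.6** For $I\subset G$ put $[I]=\operatorname{conv}I-C$. The set $I$ is *$G$-closed* if $G\cap[I]=I$. A point $g\in I$ is *extreme in $I$* if $g\notin[I\setminus\{g\}]$. The set $I$ is *free* if it is $G$-closed and all its points are extreme in it. Let $\kappa(E)$ be the largest size of a free set.

The $G$-closed sets form a convex geometry, and $\kappa(E)$ is its Helly number; see [16, 17]. We need only the following standard facts.

**Lemma 2.7** (i) *If $I_0$ is the set of points extreme in $I$, then $[I]=[I_0]$.*

(ii) *Deleting an extreme point from a $G$-closed set leaves a $G$-closed set.*

*Proof* For $I\neq\emptyset$, the closed convex set $[I]$ has the pointed recession cone $-C$. It is therefore the sum of $-C$ and the convex hull of its extreme points in the usual sense. Such a point $g$ lies in $I$. It cannot lie in $[I\setminus\{g\}]$, since it would be an extreme point of that set too. This proves (i), and (ii) is immediate. □

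## 3 Scalarization

**Definition 3.1** Convex improvement sets $E_1,\dots,E_k\subset E$ *block* $E$ if every segment that meets $E$ and has both endpoints outside $E$ meets some $E_i$. This holds in particular if $E=E_1\cup\dots\cup E_k$.

**Theorem 3.2** *Let $(A,F)$ be admissible and let $E_1,\dots,E_k$ block $E$. Then $\operatorname{Eff}(F,A;E)$ is homotopy equivalent to an open subset of $\Delta^k$. Consequently*
$$\mathcal H(E)\subset\mathcal O_{k(m-1)}.$$
*If $E$ is convex, then $\operatorname{Eff}(F,A;E)$ is contractible.*

*Proof* Let $\mathcal R$ consist of all $(x,\varphi_1,\dots,\varphi_k)\in\operatorname{Eff}\times\Delta^k$ with
$$\min\varphi_i(F(x,A))+\sigma_{E_i}(\varphi_i)>0,\qquad i=1,\dots,k.\tag{1}$$
This set is open in $A\times\Delta^k$.

Fix $x\in\operatorname{Eff}$. The set $F(x,A)+E_i=(F(x,A)+C)+E_i$ is closed and convex, and it misses $0$. Hence some functional has a positive infimum on it, and this functional lies in $C^*$. Every element of $C^\#$ is bounded below on the same set. Adding a small multiple of one and normalizing, we obtain $\varphi_i\in\Delta$ satisfying (1). So the first projection of $\mathcal R$ is $\operatorname{Eff}$. The section over $x$ is convex, since the left side of (1) is concave in $\varphi_i$.

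Now fix $(\varphi_1,\dots,\varphi_k)$ and put
$$N=\{z\in Y\setminus E\mid \varphi_i(z)<\sigma_{E_i}(\varphi_i)\text{ for all }i\}.$$
A segment with endpoints in $N$ misses every $E_i$, and therefore misses $E$. Thus $N$ is convex. Also $N-C\subset N$. The section of $\mathcal R$ over $(\varphi_i)$ is $\{x\mid -F(x,A)\subset N\}$, which is convex by the concavity of $F(\cdot,y)$. Lemma 2.4 gives the first assertion.

If $E$ is convex, take $k=1$ and $E_1=E$. The second projection is then all of $\Delta$, by Lemma 2.3(i). □

For finitely generated sets, the homological consequence of Theorem 3.2 holds with $\kappa(E)$ in place of the number of generators. The argument is a homological analogue of the reduction of inclusion–exclusion to free sets; see Dohmen [18].

**Theorem 3.3** *Let $E=G+C$ be finitely generated, let $d=\kappa(E)(m-1)$, and let $(A,F)$ be admissible. Then $H_j(\operatorname{Eff})=0$ and $\check H^j(\operatorname{We})=0$ for all $j\ge d$.*

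*Proof* For $g\in G$ let
$$S_g=\operatorname{Eff}(F,A;g+C)=\{x\in A\mid g\notin -F(x,A)-C\}.$$
For disjoint $I,J\subset G$ put
$$S_J=\bigcap_{g\in J}S_g,\qquad S^I=\bigcup_{g\in I}S_g,\qquad T_j(I,J)=H_j(S_J,S_J\cap S^I),$$
with $S_\emptyset=A$. Call $(I,J)$ *good* if $T_j(I,J)=0$ for all $j\ge d+|I|$.

For $g\notin I\cup J$, write $I+g$ for $I\cup\{g\}$. The triple $(S_J,S_J\cap S^{I+g},S_J\cap S^I)$ and excision give an exact sequence
$$T_{j+1}(I,J)\to T_{j+1}(I+g,J)\to T_j(I,J+g)\to T_j(I,J).$$
Hence
$$\text{if $(I,J)$ is good, then $(I+g,J)$ is good exactly when $(I,J+g)$ is good.}\tag{2}$$
The pair $(\emptyset,\emptyset)$ is good because $d\ge1$. By Theorem 3.2, so is $(\emptyset,J)$ for $1\le|J|\le\kappa(E)$. Induction on $|I|$ using (2) shows that every pair with $|I\cup J|\le\kappa(E)$ is good.

We claim that $(I,J)$ is good whenever $I\cup J$ is $G$-closed and every point of $I$ is extreme in $I\cup J$. We use induction on $|J|$.

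If $J=\emptyset$, then $I$ is free, so $|I|\le\kappa(E)$ and the pair is good.

If some $g\in J$ is extreme in $I\cup J$, then by Lemma 2.7(ii) the induction hypothesis applies to $(I,J\setminus\{g\})$ and $(I+g,J\setminus\{g\})$. So $(I,J)$ is good by (2).

In the remaining case $\emptyset\ne J\subset[I]$, by Lemma 2.7(i). If the convex set $-F(x,A)-C$ contains $I$, it contains $[I]$ and hence $J$. Therefore $S_J\subset S^I$, and all $T_j(I,J)$ vanish.

The claim for $(\emptyset,G)$ is the assertion about $\operatorname{Eff}$. Since $\kappa(E+c_0/n)=\kappa(E)$, the assertion about $\operatorname{We}$ follows from Lemma 2.3(iii). □

## 4 Homotopy types of the solutions set

For $e\in E$, the cone of inner Fréchet normals is
$$N_E(e)=\{\varphi\in Y^*\mid \varphi(z-e)\ge-o(|z-e|)\text{ as }E\ni z\to e\}.$$
It is convex, and it is contained in $C^*$ because $e+C\subset E$.

**Definition 4.1** A *contact system* for $E$ consists of $k\ge2$ points $e_i\in E$, functionals $\nu_i$ in the relative interior of $N_E(e_i)$, and a vector $\theta\in Y$ such that:

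(a) the set $\Pi=\operatorname{conv}\{0,e_1,\dots,e_k\}+\mathbb R_+\theta$ meets $E$ only at $e_1,\dots,e_k$;

(b) $\nu_i(e_j)<\nu_i(e_i)=1$ for $j\ne i$, and $\nu_i(\theta)<\nu_1(\theta)=0$ for $i\ge2$;

(c) for each $i$, the vectors $e_i$ and $\theta$ are linearly independent modulo $N_E(e_i)^\perp$.

Its *order* is $\sum_i(\dim N_E(e_i)-1)$.

**Theorem 4.2** *Suppose that $E$ has a contact system of order $d$. For every nonempty open set $O\subset\mathbb R^d$ there is a skew-symmetric biaffine problem with $\operatorname{Eff}(F,A;E)\simeq O$. In particular, $\mathcal O_d\subset\mathcal H(E)$.*

*Proof* We place a small movable paraboloid cap at each $e_i$ and couple the caps so that their separating functionals trace out $O$. Two segments in the directions $\pm\theta$ supply the solutions that Lemma 2.3(i) forces to exist. We must show that they do not change the homotopy type.

*Step 1: Coordinates.* Put $d_i=\dim N_E(e_i)-1$. By (c), $d_i\ge1$, so $d\ge2$. Write $v\in\mathbb R^d$ as $(v_1,\dots,v_k)$ with $v_i\in\mathbb R^{d_i}$. We also write $v=(\tau(v),v')$, where $\tau(v)$ is the first coordinate of $v_1$.

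Parametrize $\{\varphi\in\operatorname{span}N_E(e_i)\mid\varphi(e_i)=1\}$ by an affine bijection $v_i\mapsto\varphi_i^v$ with $\varphi_i^0=\nu_i$. Put $\theta_i(v)=\varphi_i^v(\theta)$. By (b) and (c), we may arrange that $\theta_1(v)=\tau(v)$. Since $\varphi_1^v\in C^*$ for small $v$, neither $\theta$ nor $-\theta$ lies in $C$.

By (c), $N_E(e_i)^\perp$ has a linear complement $Y_i$ containing $e_i$ and $\theta$. Let $\pi_i$ be the projection onto $N_E(e_i)^\perp$ along $Y_i$. The space $Y_i$ is dual to $\operatorname{span}N_E(e_i)$. Hence there is a linear map $J_i:\mathbb R^{d_i}\to Y_i$ with
$$\varphi_i^v(J_iw)=\langle v_i,w\rangle,\qquad Y_i=\mathbb Re_i\oplus J_i(\mathbb R^{d_i}).$$

*Step 2: The caps.* Let $r>0$, and let $p=(u,s)\in\mathbb R^d\times\mathbb R^k$ satisfy $|u_i|,|s_i|\le r$ for all $i$. Define $\Gamma_0(p)=\{0,rc_0\}$ and, for $i\ge1$,
$$\Gamma_i(p)=\{(1+s_i-|w|^2)e_i+2J_i(w-u_i)\mid w\in\mathbb R^{d_i},\ |w|\le r\}\subset Y_i.$$
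Put $K_0(p)=\operatorname{conv}\bigcup_{i=0}^k\Gamma_i(p)$. For $|v_i|\le r$, the maximum of $\varphi_i^v$ on $\Gamma_i(p)$ is attained at $w=v_i$:
$$\max_{\Gamma_i(p)}\varphi_i^v=1+\gamma_i(p,v),\qquad \gamma_i(p,v)=s_i+|v_i|^2-2\langle v_i,u_i\rangle.\tag{3}$$

As $r\to0$, the set $\Gamma_0$ shrinks to $0$ and $\Gamma_i$ shrinks to $e_i$, uniformly in $p$. By (b), there are $\eta,r_0\in(0,1)$ such that, whenever $r\le r_0$ and $|v_i|\le r_0$,
$$\max_{\Gamma_j(p)}\varphi_i^v\le\max_{\Gamma_i(p)}\varphi_i^v-\eta\quad(0\le j\le k,\ j\ne i),\qquad \theta_i(v)\le-\eta\quad(i\ge2).\tag{4}$$
We also take $r_0$ so small that $\varphi_i^v\in N_E(e_i)$ for all $v_i\in[-2r_0,2r_0]^{d_i}$. Let $R>0$ bound every $|\pi_iz|$ for $z\in K_0(p)$ and $r\le r_0$.

We claim that $e_i$ has an open neighborhood $U_i$ such that
$$\varphi_i^v(z)\ge1-\frac{\eta}{R}|\pi_iz|\qquad\text{for }z\in E\cap U_i,\ |v_i|\le r_0.\tag{5}$$
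Let $\varepsilon>0$ and write $y=z-e_i=\lambda e_i+J_iw+\pi_iz$. Apply the definition of $N_E(e_i)$ to the finitely many vertices of the cube above. For $z\in E$ near $e_i$, we get $\lambda+\langle v_i,w\rangle\ge-\varepsilon|y|$ for all $|v_i|\le2r_0$.

Fix $|v_i|\le r_0$. We may assume $\lambda+\langle v_i,w\rangle<0$, since otherwise (5) is clear. If $w\ne0$, replacing $v_i$ by $v_i-r_0w/|w|$ gives $r_0|w|\le\varepsilon|y|$; this is trivial if $w=0$. It follows that $|\lambda|\le2\varepsilon|y|$. For small $\varepsilon$ we therefore have $|y|\le2|\pi_iz|$, and so $\varphi_i^v(y)\ge-2\varepsilon|\pi_iz|$. Taking $2\varepsilon\le\eta/R$ proves (5).

Since $\theta\notin C$, the points of $\Pi$ within distance $1$ of $C$ form a compact set. By (a), $\Pi$ therefore has positive distance from $E\setminus\bigcup_iU_i$. Fix $r\le r_0$ so small that
$$\bigl((1-t)K_0(p)+[-r,\infty)\theta\bigr)\cap E\subset\bigcup_iU_i\tag{6}$$
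for all $t\in[0,1]$ and all $p$ as above. Then fix $\delta>0$ with
$$4\delta\le\eta r,\qquad(1-2\delta)(1+r^2-3\delta)\ge1.\tag{7}$$
Put $a=\delta/4$, $L=k\max\{2/a,1/\eta\}$, and $W=\{v\mid |v_i|\le r\text{ for all }i\}$.

*Step 3: Encoding $O$.* Up to homeomorphism, $O$ contains an open half-space. Indeed, if $O\ne\mathbb R^d$, choose an open ball in $O$ whose boundary contains a point outside $O$, and invert at that point. After a further homeomorphism of $\mathbb R^d$ onto an open cylinder, we may assume
$$(-2a,2a)\times\{|u'|<a\}\subset O\subset(-2a,3a)\times\{|u'|<a\}.$$
Let $D$ be the closure of the larger cylinder, so $D\subset W$. Put
$$\rho(u)=\operatorname{dist}(u,\mathbb R^d\setminus O),\qquad s(u)=(|u_1|^2-\rho(u)^2,|u_2|^2,\dots,|u_k|^2),$$
$$P_0=\operatorname{conv}\{(u,s(u))\mid u\in D\}+\Bigl\{(0,\xi)\Bigm|\sum_i\xi_i=0,\ |\xi_i|\le a^2\Bigr\}.$$
This set is compact and convex, and its points satisfy $|u_i|,|s_i|\le\delta$. The function $\gamma_i(\cdot,v)$ is affine. Its value at $(u,s(u))$ is $|v_1-u_1|^2-\rho(u)^2$ for $i=1$, and $|v_i-u_i|^2$ for $i\ge2$. This yields three facts.

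(P1) *If $v\in O$, then some $p\in P_0$ has $\gamma_i(p,v)<0$ for all $i$.* Take $u=v$, and choose $\xi$ so that all the values equal $-\rho(v)^2/k$.

(P2) *If $v\notin O$, then $\sum_i\gamma_i(p,v)\ge0$ for all $p\in P_0$.* This follows from $|v-u|\ge\rho(u)$.

(P3) *If $\tilde v=(\tilde\tau,v')$ with $0\le\tilde\tau\le a$, then for each $p\in P_0$ some $\tilde p\in P_0$ has $\gamma_i(\tilde p,\tilde v)\le\gamma_i(p,v)$ for all $i$.* In a convex combination representing $p$, replace each $u$ by $\tilde u=(\tilde\tau,u')$ and keep $\xi$. Then $|\tilde v_i-\tilde u_i|\le|v_i-u_i|$ and $\rho(\tilde u)=a-|u'|\ge\rho(u)$.

Now let $P$ be the compact convex set of points
$$\omega=((1-t)p,\alpha,\beta),\qquad p\in P_0,\quad\alpha,\beta\ge0,\quad t=\alpha+\beta\le1,$$
and put
$$K(\omega)=(1-t)K_0(p)+[-L\beta,L\alpha]\theta.$$
By (3) and (4), for $v\in W$,
$$h_i(\omega,v):=\max_{K(\omega)}\varphi_i^v=(1-t)(1+\gamma_i(p,v))+L\alpha\,\theta_i(v)^++L\beta\,\theta_i(v)^-,\tag{8}$$
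where $x^\pm=\max\{\pm x,0\}$. This function is continuous, affine in $\omega$ and convex in $v$. Say that $v\in W$ *certifies* $\omega$ if $h_i(\omega,v)<1$ for all $i$.

For $Z\subset Y$ put $S(Z)=\{\omega\in P\mid K(\omega)\cap Z=\emptyset\}$. By the minimax theorem, the certified points form the set $S(E')$, where
$$E'=\bigcup_{i=1}^k\{z\mid\varphi_i^v(z)\ge1\text{ for all }v\in W\}.$$

*Step 4: $S(E)\simeq S(E')$.* We first show that
$$\omega\in S(E')\text{ and }L\beta\le r\quad\Longrightarrow\quad\omega\in S(E).\tag{9}$$
Let $v$ certify $\omega$, and suppose $z\in K(\omega)\cap E$. By (6), $z\in U_i$ for some $i$. Write
$$z=(1-t)\bigl((1-\mu)z'+\mu z''\bigr)+c\theta,$$
with $\mu\in[0,1]$, $z'\in\operatorname{conv}\Gamma_i(p)$, $z''\in\operatorname{conv}\bigcup_{j\ne i}\Gamma_j(p)$ and $c\in[-L\beta,L\alpha]$. Since $z',\theta\in Y_i$, we have $|\pi_iz|\le(1-t)\mu R$. By (4),
$$\varphi_i^v(z)\le h_i(\omega,v)-(1-t)\mu\eta<1-\frac\eta R|\pi_iz|.$$
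This contradicts (5) and proves (9).

Next we show that
$$S(E)\cap\{t<2\delta\}=S(E')\cap\{t<2\delta\}.\tag{10}$$
Let $t<2\delta$. Suppose that $\omega$ is certified. Since $\gamma_2\ge s_2-|u_2|^2\ge-2\delta$, formula (8) for $i=2$ gives $L\beta\eta<4\delta$. So $\omega\in S(E)$ by (7) and (9).

Conversely, let $\omega\in S(E)$ and fix $i$. As $0\in K(\omega)$ and $e_i\notin K(\omega)$, some functional $\psi$ satisfies $\max_{K(\omega)}\psi<\psi(e_i)=1$. On $Y_i$ it agrees with $\varphi_i^v$ for some $v_i\in\mathbb R^{d_i}$. Thus
$$\varphi_i^v<1\quad\text{on }(1-t)\Gamma_i(p)+[-L\beta,L\alpha]\theta.\tag{11}$$
If $|v_i|>r$, the choice $w=rv_i/|v_i|$ gives
$$\max_{\Gamma_i(p)}\varphi_i^v\ge1-\delta-r^2+2(r-\delta)|v_i|\ge1+r^2-3\delta.$$
This is incompatible with (7) and (11). Hence $|v_i|\le r$, and (11) says that $h_i(\omega,v)<1$. Doing this for every $i$ proves (10).

If $t>\delta$ and $\beta=0$, then $h_i(\omega,0)=(1-t)(1+s_i)<1$. By (9), such a point lies in both $S(E')$ and $S(E)$. Let $Z$ be $E$ or $E'$, and consider on $S(Z)\cap\{t>\delta\}$ the homotopy
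$$(\alpha,\beta)\mapsto(\alpha+\lambda\beta,(1-\lambda)\beta),\qquad0\le\lambda\le1,$$
with the other coordinates fixed. It preserves $t$. Each intermediate set $K(\omega)$ lies in the union of the initial and final ones, so the homotopy stays in $S(Z)$.

Consequently $S(Z)\cap\{t>\delta\}$ and $S(Z)\cap\{\delta<t<2\delta\}$ deformation retract onto their parts with $\beta=0$, which are nonempty and convex. Lemma 2.5 gives $S(Z)\simeq S(Z)\cap\{t<2\delta\}$. By (10), $S(E)\simeq S(E')$.

*Step 5: $S(E')\simeq O$.* By Lemma 2.4, $S(E')$ is homotopy equivalent to the set $\Lambda$ of those $v\in W$ that certify some point. We describe $\Lambda$ according to the value of $\tau$.

Every $v\in W$ with $\tau(v)\le0$ certifies the point with $\alpha=1$.

If $v\in\Lambda$ and $0\le\tilde\tau\le\tau(v)<a$, then $(\tilde\tau,v')\in\Lambda$ by (P3) and (8). Hence $\Lambda_1=\Lambda\cap\{\tau<a\}$ deformation retracts onto the convex set $W\cap\{\tau\le0\}$.

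If $v\in O$, then $v\in\Lambda$ by (P1), with $t=0$. If $v\in W\setminus O$ and $\tau(v)>a/2$, then (P2) gives, for every $\omega$,
$$\sum_ih_i(\omega,v)\ge(1-t)k+L\alpha a/2+L\beta\eta\ge k,$$
so $v\notin\Lambda$. Thus $\Lambda_2=\Lambda\cap\{\tau>a/2\}$ equals $O\cap\{\tau>a/2\}$. Stretching the first coordinate shows that this set is homeomorphic to $O$.

Finally, $\Lambda_1\cap\Lambda_2=(a/2,a)\times\{|v'|<a\}$ is convex. Lemma 2.5 gives $\Lambda\simeq O$.

*Step 6: The equilibrium problem.* Let $Q$ be the convex hull of the affine maps
$$\omega\mapsto(1-t)b(p)+L(\lambda\alpha-\mu\beta)\theta,\qquad\lambda,\mu\in[0,1].$$
Here $b$ is one of the constants $0$ and $rc_0$, or $b(p)=(1+s_i-|w|^2)e_i+2J_i(w-u_i)$ for some $i$ and some $|w|\le r$. Then $Q$ is compact, convex and finite dimensional. It contains the zero map, and $K(\omega)=\{q(\omega)\mid q\in Q\}$.

On $A=P\times Q$ take the Nikaido–Isoda bifunction
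$$F\bigl((\omega,q),(\omega',q')\bigr)=q(\omega')-q'(\omega).$$
It is skew-symmetric and biaffine, and
$$-F((\omega,q),A)=K(\omega)-q(P).\tag{12}$$
Each $q\in Q$ maps the point with $\alpha=1$ into $\mathbb R_+\theta$, and the point with $\beta=1$ into $-\mathbb R_+\theta$. So the convex set $q(P)$ contains $0$, and $\lambda q(P)\subset q(P)$ for $\lambda\in[0,1]$. By (12), the homotopy $(\omega,q)\mapsto(\omega,\lambda q)$ retracts $\operatorname{Eff}(F,A;E)$ onto $S(E)\times\{0\}$. Steps 4 and 5 complete the proof. □

The construction also applies to the three solution sets studied in [10].

**Corollary 4.3** *Suppose that $E$ has a contact system of order $d$, and let $\Sigma\subset\mathbb R^d$ be a nonempty compact polyhedron. There is a skew-symmetric biaffine problem for which $\Sigma$ is a retract up to homotopy of each of $\operatorname{Eff}$, $\operatorname{He}$, $\operatorname{Be}$ and $\operatorname{We}$.*

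*Proof* Apply the construction to an open regular neighborhood of $\Sigma$, and let $f:\Sigma\to S(E)$ be a homotopy equivalence. By compactness, $f(\Sigma)\times\{0\}\subset\operatorname{Eff}(\lambda F,A;E)$ for some $\lambda>1$.

Let $(\omega,q)\in\operatorname{We}(\lambda F,A;E)$. By (12), $\lambda K(\omega)$ misses $\operatorname{int}E$. Suppose $z\in K(\omega)\cap E$. Then $t<1$, because $\pm\theta\notin C$. The convex set $\lambda K(\omega)$ now contains $z+(\lambda-1)(1-t)rc_0\in\operatorname{int}E$, a contradiction.

Thus $(\omega,q)\mapsto\omega$ maps $\operatorname{We}(\lambda F,A;E)$ into $S(E)$. By Lemma 2.3(ii), $f$ factors through each of the four solution sets of $(A,\lambda F)$. □

**Theorem 4.4** *Let $E=G+C$ be finitely generated with $|G|\ge2$, and put $d=\kappa(E)(m-1)$.*

(i) *$E$ has a contact system of order $d$, so $\mathcal O_d\subset\mathcal H(E)$.*

(ii) *The largest $j$ such that $H_j(\operatorname{Eff})\ne0$ for some admissible problem is $d-1$. The same holds for $\check H^j(\operatorname{We})$.*

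(iii) *If $G$ itself is free, then $\mathcal H(E)=\mathcal O_{|G|(m-1)}$.*

*Proof* (i) Deleting extreme points one at a time leads to a $G$-closed pair. It is free by the minimality of $G$, so $k=\kappa(E)\ge2$.

Let $I=\{e_1,\dots,e_k\}$ be free. Separating $e_i$ from $[I\setminus\{e_i\}]$ gives $\nu_i\in C^*$ with $\nu_i(e_j)<\nu_i(e_i)$ for $j\ne i$. After a small perturbation and a rescaling, $\nu_i$ lies in $C^\#$, is injective on $G$, and satisfies $\nu_i(e_i)=1$. Put
$$\Pi'=\{z\mid\nu_i(z)\le1\text{ for all }i\}.$$
The set $G\cap\Pi'$ is $G$-closed, and each $e_i$ is extreme in it.

Suppose that $G\cap\Pi'\ne I$. Choose a minimal $G$-closed set $I'$ with $I\subsetneq I'\subset G\cap\Pi'$. Since $I$ is $G$-closed, Lemma 2.7(i) gives a point $g\notin I$ that is extreme in $I'$. Lemma 2.7(ii) and minimality give $I'=I\cup\{g\}$. Then $I'$ is free and has $k+1$ points, which is impossible.

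Hence $G\cap\Pi'=I$. Since $\Pi'-C=\Pi'$ and $\nu_i\in C^\#$, it follows that $E\cap\Pi'=I$. Near $e_i$ the set $E$ coincides with $e_i+C$, so $N_E(e_i)=C^*$.

The points $\nu_i/\nu_i(c_0)$ of $\Delta$ are distinct. Relabel them so that the first is a vertex of their convex hull. Exposing this vertex gives $\theta\in Y$ with $\nu_i(\theta)<\nu_1(\theta)=0$ for $i\ge2$. Then $\Pi\subset\Pi'$, so (a) and (b) hold. Condition (c) holds because $\theta\ne0$ and $\nu_1(\theta)=0<\nu_1(e_i)$. The order is $k(m-1)$.

(ii) Combine Theorem 3.3 with Corollary 4.3, taking for $\Sigma$ the boundary of a $d$-simplex.

(iii) Combine (i) with Theorem 3.2. □

*Remark 4.5* Free generating sets of every size exist for every $C$. Choose $\nu\in\Delta$, a vector $\theta\ne0$ with $\nu(\theta)=0$, and a functional $\psi$ with $\psi(c_0)=0$ and $\psi(\theta)=1$. For small real $w$, the point $g_w=(1-w^2)c_0+2w\theta$ lies in $\operatorname{int}C$. It is the unique maximizer of $\nu+w\psi\in C^\#$ on this curve, so any $k$ such points form a free generating set. Thus the inclusion in Theorem 3.2 cannot be improved for any $C$, $m\ge2$ and $k\ge2$.

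We finish with the closed versions of Tanaka's sets.

**Theorem 4.6** *Let $C=\mathbb R^m_+$ and $E_p=\{z\in\mathbb R^m_+\mid\|z\|_p\ge1\}$.*

(i) *If $p=1$, then $\mathcal H(E_p)$ consists of the homotopy type of a point.*

(ii) *If $p=\infty$, then $\mathcal H(E_p)=\mathcal O_{m(m-1)}$.*

(iii) *If $1<p<\infty$ and $m=2$, then $\mathcal H(E_p)=\mathcal O_2$.*

(iv) *If $1<p<\infty$ and $m\ge3$, then $\mathcal H(E_p)$ contains $\mathcal O_d$ for every $d$. In particular, it contains the homotopy type of every nonempty finite simplicial complex.*

*Proof* Let $b_1,\dots,b_m$ be the unit vectors. For $p=1$ the set is convex, so (i) follows from Theorem 3.2. For $p=\infty$ it is generated by the free set $\{b_1,\dots,b_m\}$, so (ii) follows from Theorem 4.4(iii).

(iii) Take a segment with endpoints outside $E_p$ that misses $b_1+C$ and $b_2+C$. Each endpoint of its intersection with $C$ is either an original endpoint or a point on a coordinate axis. In both cases it has norm less than $1$, so the segment misses $E_p$. Thus $b_1+C$ and $b_2+C$ block $E_p$, and $\mathcal H(E_p)\subset\mathcal O_2$.

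For the converse, take
$$e_i=b_i,\qquad\nu_1=(1,\tfrac12),\qquad\nu_2=(\tfrac12,1),\qquad\theta=(1,-2).$$
The cone $N_{E_p}(b_i)$ contains the $i$th coordinate functional, which is the gradient of the norm at $b_i$. It also contains the other coordinate functional, so it equals $C^*$. On $\Pi$ we have $z_1+z_2\le1$, which gives (a) because $p>1$. Conditions (b) and (c) are immediate. The order is $2$, and Theorem 4.2 applies.

(iv) Let $k\ge2$. Since $m\ge3$, there are distinct points $e_1,\dots,e_k$ of $\ell_p$ norm $1$ whose last coordinate is zero and whose other coordinates are positive. Let $n_i$ be the gradient of the norm at $e_i$, and put $\zeta(z)=z_m$. Then $n_i(e_i)=1$ and $n_i(b_m)=0$. Strict convexity gives $n_i(e_j)<1$ for $j\ne i$.

Near $e_i$, the set $E_p$ is defined by the two $C^1$ inequalities $\|z\|_p\ge1$ and $z_m\ge0$, whose gradients are independent. Hence $N_{E_p}(e_i)=\mathbb R_+n_i+\mathbb R_+\zeta$. Put
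$$\nu_i=n_i+\zeta,\qquad\theta=e_1-b_m.$$
Then $\nu_i(\theta)=n_i(e_1)-1$, so (b) holds. Condition (c) follows from $n_i(e_i)=1$, $\zeta(e_i)=0$ and $\zeta(\theta)=-1$. The last coordinate shows that $\Pi\cap C=\operatorname{conv}\{0,e_1,\dots,e_k\}$, and strict convexity then gives (a).

This contact system has order $k$, which is arbitrary. Theorem 4.2 gives the first assertion. The second follows by embedding a finite complex in a Euclidean space and taking an open regular neighborhood. □

*Remark 4.7* We compare these results with the assumptions of [10, Theorem 4.3].

(i) That theorem assumes that some $x_0$ satisfies $F(x_0,A)\subset E$, which is impossible if $0\in F(x,x)$ for all $x$. Suppose only that $F(x_0,A)\subset C$, that $A$ is convex, and that each $F(\cdot,y)$ is $C$-concave. Then $x_0$ is efficient. For efficient $x$ and $0<\lambda\le1$,
$$F(\lambda x+(1-\lambda)x_0,A)\subset\lambda F(x,A)+C.$$
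The right side misses $-E$, because $\lambda^{-1}E\subset E+C=E$. So $\operatorname{Eff}$ is star-shaped. This argument uses neither the closedness of $E$ nor finite dimensionality. It settles the closing question of [10] under the assumptions made there.

(ii) Suppose instead that an admissible problem is nearly $E$-subconvexlike, that is, $\operatorname{cl}\operatorname{cone}(F(x,A)+E)$ is convex for all $x$. By [10, Theorem 3.1], $x$ is weakly efficient exactly when $\min\varphi(F(x,A))+\sigma_E(\varphi)\ge0$ for some $\varphi\in C^*\setminus\{0\}$. The same criterion applies to $\operatorname{cl}\operatorname{conv}E$, so
$$\operatorname{We}(F,A;E)=\operatorname{We}(F,A;\operatorname{cl}\operatorname{conv}E).$$
By Theorem 3.2 and Lemma 2.3(iii), this set has the rational Čech cohomology of a point.

The problems of Corollary 4.3, with $\Sigma$ a sphere, therefore satisfy neither assumption.

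## 5 Conclusions

For admissible problems under closed improvement sets contained in the ordering cone, we have determined all homotopy types of the efficient solutions set in three cases: convex sets, sets with a free finite generating set, and the planar sets $E_p$. For every finitely generated set with at least two generators, we have found the exact top degree of homology. For $E_p$ with $1<p<\infty$ and $m\ge3$, every nonempty finite complex occurs up to homotopy. Two questions remain open: the exact class $\mathcal H(E)$ when the generating set is not free, and upper bounds for the Henig and Benson sets that match Corollary 4.3.
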